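# SECOND-ORDER CONE REPRESENTATIONS AND OPTIMALITY CRITERIA IN CONVEX POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of writing a convex polynomial program, exactly, as a linear program over finitely many copies of one cone. If the degrees are at most 14, the three-dimensional second-order cone suffices, whatever the number of variables. If they are at most an even number $d$, one explicit cone of dimension $d/2+2$ suffices. No constraint qualification, curvature condition or sum-of-squares condition is needed, and primal and dual optimality criteria follow. The number of copies is not estimated. The second-order cone does not suffice in all degrees: there is a convex polynomial in three variables whose epigraph has no representation by semialgebraic cones of dimension at most four.

## 1. INTRODUCTION

Let $f^0,\dots,f^m$ be convex polynomials on $\mathbb R^n$, and consider

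$$(P)\qquad \min\{f^0(x):\ f^k(x)\le0,\ k=1,\dots,m\}.$$

Ben-Tal and Charnes [4] characterized the optimal points of such problems, without a constraint qualification, through programs of the form

$$(LP)\qquad \min\{c^tv:\ Av=b,\ v\in C\},$$

where $C$ is a convex cone. Their program depends on a parameter and on the point being tested. We ask whether a single (LP), over a product of simple cones, can replace (P) altogether.

A set is *representable by* the cones $C_1,\dots,C_N$ if it is a linear image of an affine section of their product. It is *$S$-representable* if all the factors can be taken equal to $S$. For even $d$ put

$$S_d=\operatorname{cl}\operatorname{cone}\{(1,s^{1/d},s^{1/(d-2)},\dots,s^{1/4},s^{1/2},s):s>0\}.$$

Thus $S_2$ is the three-dimensional second-order cone. Every second-order cone is $S_2$-representable [5].

We prove that the epigraph of a convex polynomial of degree at most $d$ is $S_d$-representable (Theorem 1). It is $S_2$-representable if $d\le14$ or $n\le2$ (Theorem 2). In particular, every convex quartic program is a second-order cone program. The optimality criteria are given in Theorem 3. Theorem 4 exhibits a convex polynomial in three variables whose epigraph is not $S_2$-representable. We do not determine the least degree at which this happens.

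A calculus of second-order cone representations is given in [5]. Helton and Nie [12] obtained semidefinite representations under sos-convexity or curvature hypotheses, but convex polynomials need not be sos-convex [2], and their Hessians may degenerate. Convexity and semialgebraicity alone give no semidefinite representation [18]. Scheiderer proved $S_2$-representability for closed convex semialgebraic sets in the plane [19], and for compact convex sets with Nash-smooth boundary of positive curvature [20]. Theorem 4 shows that this curvature hypothesis cannot be dropped. The obstructions of Fawzi [10] and Averkov [3] rest on the facial structure, whereas our example is smooth and strictly convex.

We use the correspondence between representations and factorizations [11]. The localization at points over a real closed field, and the absorption of small errors, follow Scheiderer [19, 20]. Scaling obstructions appear in [7]. The main work here is to control the degenerate points at all scales simultaneously (Sections 2 and 3).

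## 2. PRELIMINARY RESULTS

Semialgebraic sets and functions have real coefficients unless stated otherwise; see [6] for their standard properties. Fix a sufficiently saturated real closed field $R\supset\mathbb R$.

For elements of $R$, write $\alpha\lesssim\beta$ if $|\alpha|\le C|\beta|$ for some real $C$, and $\alpha\ll\beta$ if this holds for every real $C>0$. Write $\alpha\approx\beta$ (*comparable*) if $\alpha\lesssim\beta\lesssim\alpha$. For functions, the constants are uniform. The standard part is denoted by $\operatorname{st}$, and $\mathbb R\langle x\rangle$ is the field of values at $x$ of semialgebraic functions.

Two points have the same *type* if they lie in the same semialgebraic sets. A statement holds *near* $(x,a)$ if it holds on some $X\times A$, with $X,A$ semialgebraic, whose extension to $R$ contains $(x,a)$. We use *compactness* in this form: if a family of semialgebraic sets covers all $R$-points, then finitely many of them do.

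A convex polynomial is the sum of an affine function and a strictly convex polynomial in some linear forms [17]. So let $f$ be strictly convex, of degree at most $d$, and put

$$D(x,a)=D_f(x,a)=f(x)-f(a)-\nabla f(a)^t(x-a),\qquad \delta(x,a)^2=D(x,a)+D(a,x).$$

Along a segment, the second derivative of $f$ is a nonnegative polynomial of bounded degree. Equivalence of norms gives, as in [1],

$$D(x,a)\approx\delta(x,a)^2\gtrsim(x-a)^t\nabla^2f(a)(x-a).\tag{1}$$

As $\nabla f$ is injective, $\nabla^2f$ is nonsingular almost everywhere. So $f$ grows at least quadratically.

Call an affine map $\gamma(\xi)=c+T\xi$ *triangular* if $T$ is upper triangular with positive diagonal. Let $\mathbb E$ denote expectation for a standard Gaussian vector $\xi$. Let $\mathcal G$ be the compact set of convex polynomials $g$ of degree at most $d$ with

$$\mathbb Eg=0,\qquad \mathbb E\nabla g=0,\qquad \mathbb E\nabla^2g=I.$$

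Its members are strictly convex.

For strictly convex $h$ of degree at most $d$, the function $\mathbb Eh(c+T\xi)-\log\det T$ is coercive and has positive definite Hessian. By integration by parts, its critical point is the unique triangular $\gamma$ such that $h\circ\gamma$ differs by a constant from a member $[h]$ of $\mathcal G$. Both $\gamma$ and $[h]$ depend smoothly and semialgebraically on $h$.

For $r>0$ put $g_{x,r}=[D(\cdot,x)/r^2]$, and let $T_{x,r}$ be the corresponding matrix. Then

$$g_{a,sr}=[(g_{x,r}-b^t\xi)/s^2],\qquad b=r^{-2}T_{x,r}^t(\nabla f(a)-\nabla f(x)).\tag{2}$$

If $\delta(x,a)\lesssim r$, then $x$ and $a$ have bounded normalized coordinates, and the Hessian of $g_{x,r}$ is bounded near them. Hence

$$|T_{x,r}^{-1}(x-a)|\lesssim1,\qquad |b|\lesssim\delta(x,a)/r,\qquad |b|\approx1\ \text{ if }\ r\approx\delta(x,a).\tag{3}$$

By (2) and (3), $|g_{x,r}-g_{a,r}|\lesssim\delta(x,a)/r$ for all $r$, and $rg_{x,r}$ is uniformly Lipschitz in $r$.

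Call $g\in\mathcal G$ *self-similar* if $[g/s^2]=g$ for all $s>0$.

**Lemma 1.** Let $g\in\mathcal G$, $W=\{v:\partial_vg\text{ is affine}\}$, and $b\notin W$. Then

(i) $[g-b^t\xi]\ne g$, and the derivative of $[g-sb^t\xi]$ at $s=0$ is nonzero;

(ii) $g$ and $[g-b^t\xi]$ are not both self-similar.

**Proof.** For $v\in W$ the normalization gives $\partial_vg=v^t\xi$. We claim that if $\gamma$ is triangular and $g\circ\gamma-g$ is affine, then $\gamma$ is a translation by a vector of $W$.

Telescoping $g(\gamma^j\xi)$ and using quadratic growth gives $\gamma^j\xi=O(|j|)$ and $g(\gamma^j\xi)=O(j^2)$ as $j\to\pm\infty$. The eigenvalues of $\gamma$ are positive, so $\gamma^j\xi=\xi+jv$ with $v=\gamma\xi-\xi$. Thus $g$ has degree at most two on this line.

By convexity the same holds on all parallel lines, with bounded, hence constant, leading coefficient. Convexity of $g(\cdot+sv)$ for all real $s$ then makes $\partial_vg$ affine. Therefore $g(\gamma\xi)-g(\xi)=(|\gamma\xi|^2-|\xi|^2)/2$. This is affine, so the linear part of $\gamma$ is orthogonal, hence the identity. The claim follows.

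If $[g-b^t\xi]=g$, the claim gives $b=v\in W$. If the derivative vanishes, there is an affine vector field with upper triangular linear part along which $g$ has derivative $b^t\xi+\text{const}$. The claim, applied to its flow, again gives $b\in W$.

If (ii) fails, there are triangular maps $\gamma,\gamma'$ which multiply $g$ and $g-b^t\xi$, respectively, by 4, up to constants. By the claim they differ by a translation in $W$, and their common linear part preserves $W$. Their inverse iterates converge to the minimizers $c,c'$ of the two functions. So $c'-c\in W$, and $b=\nabla g(c')-\nabla g(c)=c'-c\in W$. ∎

**Lemma 2.** There is a semialgebraic map $\Phi:\mathbb R^n\to\mathbb R^N$ with $|\Phi(x)-\Phi(a)|\approx\delta(x,a)$.

**Proof.** Call a semialgebraic map *admissible* if its increments are $\lesssim\delta$. By compactness it suffices, given $x\ne a$ in $R^n$, to find an admissible map whose increment between them is comparable with $\delta=\delta(x,a)$. Put

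$$\nu(r)=|T_{x,r}^t(\nabla f(a)-\nabla f(x))|/(r\delta).$$

By (3), $\nu$ is bounded by a real constant on $[\delta,\infty)$, and $\nu(\delta)\approx1$. By (2) and (3), $L=\lim_{r\to\infty}T_{x,r}/r$ exists and does not depend on $x$. The admissible map $L^t\nabla f$ serves unless $\nu(\infty)\ll1$. Assume the latter, so that $\operatorname{st}\nu$ takes infinitely many values.

The function $\nu$ satisfies an equation $\sum_i\kappa_ir^iP_i(\nu)=0$, where $\kappa_i\in R$ and the polynomials $P_i$ have finite coefficients, with $\operatorname{st}P_i\ne0$. Except for finitely many values of $\operatorname{st}\nu(r)$, two of the terms $\kappa_ir^i$ must be comparable. This leaves finitely many orders of magnitude for $r$. Hence there is $r\ge\delta$ such that $\nu(r)\approx1$ and $\operatorname{st}\nu(sr)$ is a nonconstant function of real $s>0$.

Let $g=\operatorname{st}g_{x,r}$ and $e=\operatorname{st}(b/|b|)$, and let $T_s$ be the matrix belonging to $[g/s^2]$. Then $|T_s^te|/s$ is nonconstant. If $e\in W$, the normalization of $[g/s^2]$ would give $T_s^te=s^2T_s^{-1}e$, and so $|T_s^te|=s$. Thus $e\notin W$. The same reasoning applies at each comparable scale, so Lemma 1(i) gives

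$$|g_{x,r'}-g_{a,r'}|\approx\delta/r\qquad\text{whenever }r'\approx r.\tag{4}$$

One of $\operatorname{st}g_{x,r}$ and $\operatorname{st}g_{a,r}$ is not self-similar. For $r\approx\delta$ this is Lemma 1(ii). If $r\gg\delta$ and $g$ were self-similar, $T_s^te/s$ would be a bounded orbit of a one-parameter group with real eigenvalues, hence constant. By the symmetry of (4), we may assume that $g$ is not self-similar.

Let $V(x,r')$ be the sum of the total variations on $[r',\infty)$ of the coefficients of $g_{x,\cdot}$. These have boundedly many intervals of monotonicity. So $V$ is semialgebraic, and $r'V(\cdot,r')$ is admissible uniformly in $r'$. Choose a real $\tau$ strictly between two values of $\operatorname{st}V(x,sr)$, and put

$$\rho(\cdot)=\sup_{r'>0}r'(V(\cdot,r')-\tau)_+.$$

This function is finite and admissible, and $\rho(x)\approx r$. The map $\rho\,g_{\cdot,\rho}$, taken as 0 where $\rho=0$, is also admissible. By (4), one of these two maps has the required increment. ∎

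The first part of the next lemma is due to Schulz [21]. The second is where the number 14 enters.

**Lemma 3.** Let $g$ be a strictly convex polynomial of degree at most $d$, with $g(0)=0$ and $\nabla g(0)=0$.

(i) In suitable linear coordinates there are even integers $k_i\le d$ with the following property. Put $\beta_i=1/k_i$ and $\Lambda_s=\operatorname{diag}(s^{\beta_i})$. As $s\to0$, $g(\Lambda_s\xi)/s$ converges to a strictly convex polynomial $h$ satisfying $h(\Lambda_s\xi)=sh(\xi)$.

(ii) If $d\le14$ or $n\le2$, then for $\xi\ne0$ and $0<\tau<1$,

$$\Gamma_\tau(\xi):=\sum_i(\min(\beta_i,\tau)-\tau\beta_i)\,\xi_i\partial_ih(\xi)>0.\tag{5}$$

**Proof.** (i) By convexity the sets $\{v:g(tv)=O(t^k)\}$ are subspaces. Take a basis adapted to them, and let $k_i$ be the orders of vanishing along its vectors. By convexity $g(\Lambda_s\xi)/s$ is bounded, so it converges. The zero set of the limit is a $\Lambda$-invariant subspace that contains no nonzero vector of a single weight. So it is $\{0\}$, and $h$ is strictly convex.

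(ii) The function $\Gamma_\tau$ is piecewise linear in $\tau$ and vanishes at 0 and 1. At the largest weight it equals $(1-\tau)h>0$. At the smallest it equals $\tau D_h(0,\xi)>0$. This settles the case of at most two distinct weights.

Let $d\le14$, and group the variables into blocks $\xi_{(k)}$ according to $k_i$. A monomial of $h$ has degree $0$, $k/2$ or $k$ in $\xi_{(k)}$ for $k=2,10,14$.

Terms of degree 1 in $\xi_{(2)}$ cannot occur, because $h$ is convex in the other variables for every value of $\xi_{(2)}$. Terms of degree 5 in $\xi_{(10)}$, or 7 in $\xi_{(14)}$, cannot occur, because the Hessian in that block would change sign near $\xi_{(k)}=0$. So these three blocks split off as separate summands. We may therefore assume $k_i\in\{4,6,8,12\}$.

Put $c_k=\xi_{(k)}^t\nabla_{(k)}h(\xi)$. The weights force $h$ to be even in $\xi_{(8)}$, and also in the pair $(\xi_{(4)},\xi_{(12)})$. By convexity, $c_8\ge0$ and $h(0,\xi_{(6)},0,0)\le h(\xi)$. The point $(0,-\xi_{(6)},0,0)$ has the same value as $(0,\xi_{(6)},0,0)$, so the gradient inequality gives

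$$B:=c_4+2c_6+c_8+c_{12}\ge0.$$

Also $24h=6c_4+4c_6+3c_8+2c_{12}$ and $\sum c_k\ge h>0$. At the two remaining breakpoints,

$$144\,\Gamma_{1/6}=48h+6B+3c_8>0,\qquad 192\,\Gamma_{1/8}=24h+4B+8\textstyle\sum c_k+6c_8>0.\qquad∎$$

## 3. LOCAL ANALYSIS OF THE TANGENT INEQUALITIES

Let $y\in R^r$ have positive coordinates, with $y_1\not\approx1$ if $r>0$. A monomial $\eta^\alpha$, $\alpha\in\mathbb Q^r$, is *small* if $y^\alpha\ll1$. A *wedge* is a set $\{\eta>0:t_i(\eta)<\epsilon\}$ defined by finitely many small monomials $t_i$.

Finitely many small monomials are always products of nonnegative powers of a multiplicative basis $t$ of small monomials. To see this, apply Perron's lemma in the value group, arranging that one generator $t_1$ occurs in each given monomial. Then replace $t_1$ by $t_1\mu_0,\dots,t_1\mu_q$, where the exponents of the $\mu_i$ span a large simplex about 0 among the monomials of value zero.

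Let $\mathcal N$ be the local ring of functions $U(t)$, with $U$ a Nash germ at 0 and $t$ any tuple of small monomials. Functions that agree on a wedge are identified. A function is *prepared* if it is zero or a monomial times a unit of $\mathcal N$. A *chart* at $x$ is a pair $(y,\pi)$ with $\pi$ semialgebraic and $\pi(y)=x$. It *prepares* $\phi$ if $\phi\circ\pi$ is prepared.

**Lemma 4.** Let $x,a\in R^n$. After replacing $a$ by a point of the same type, there are charts $(y,\pi)$ at $x$ and $(y',\pi')$ at $a$ that prepare $f$, $\nabla f$ and the coordinates, and have the following properties.

(i) On a product of wedges,

$$K(\eta,\eta'):=D(\pi\eta,\pi'\eta')\approx G:=\sum_{j\le k}(\eta_j-\eta_j')^2+u(\eta)^2+w(\eta')^2,$$

where each of $u,w$ is a monomial or zero.

(ii) $y_j=y_j'$ for $j\le k$, and $y_1\gg\dots\gg y_k\gg u(y)+w(y')$.

(iii) If $u$ and $w$ are both nonzero, then $u=\eta_{k+1}$, $w=\eta_{k+1}'$ and $y_{k+1}=y'_{k+1}$.

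**Proof.** *Adding a coordinate.* Let $\xi=(\bar\xi,\xi_N)$ have algebraically independent coordinates, and let finitely many semialgebraic functions be given. There is a polynomial $\Pi\ne0$ off whose zeros each function is continuous and is locally either zero or a root of a fixed polynomial whose discriminant and extreme coefficients divide $\Pi$. Suppose a chart prepares $\Pi^2$ and its components are sums of prepared functions. By the Abhyankar–Jung theorem [14], it prepares the given functions.

Let $\lambda_l(\bar\xi)$ be the complex roots of $\Pi$ in $\xi_N$. Call $\theta\in\mathbb R\langle\bar\xi\rangle$ a *center* if $e=\xi_N-\theta$ is comparable neither with 1 nor with any $|\theta-\lambda_l|$. Take a chart at $\bar\xi$ that prepares the coordinates, $\theta$, the leading coefficient of $\Pi$, and all $\theta-\operatorname{Re}\lambda_l$ and $|\theta-\lambda_l|$. Adjoin the coordinate $|e|$. In

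$$|\xi_N-\lambda_l|^2=e^2+2e(\theta-\operatorname{Re}\lambda_l)+|\theta-\lambda_l|^2$$

one term dominates, so $\Pi^2$ is prepared.

Centers exist. If $|e|$ has a least possible order of magnitude, a minimizer is a center, because $e\approx h$ with $h\in\mathbb R\langle\bar\xi\rangle$ would allow an improvement. Otherwise choose $e\not\approx1$ with $e\ll|\xi_N-\operatorname{Re}\lambda_l|$ for all $l$.

*Lipschitz charts.* A semialgebraic set $Z\subset\mathbb R^N$ of dimension less than $N$ lies in finitely many graphs of Lipschitz semialgebraic functions over coordinate hyperplanes [15]. Apply the preceding dichotomy to the numbers $\operatorname{dist}(\xi,Z)$, using the roots in all $N$ coordinate directions. It shows that, after permuting the coordinates, the center can be taken Lipschitz.

By induction, $\pi$ can be taken to be the restriction of a bi-Lipschitz homeomorphism of $\mathbb R^N$. If $y_j\approx y_i$, replacing $y_j$ by $|y_j-\operatorname{st}(y_j/y_i)y_i|$ keeps prepared functions prepared. Working down from the largest coordinate, we obtain $y_1\gg\dots\gg y_N$.

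*The pair.* By Lemma 2, near $(x,a)$ we can write $\delta\approx|z-z'|+u+w$. Here $z\in\mathbb R^k$ and $u\ge0$ are semialgebraic functions of the first argument, and $z',w\geq0$ denote such functions of the second, with the sign condition on $w$ only. Choose $k$ minimal.

No nonempty $Z$ of dimension less than $k$ satisfies $\operatorname{dist}(z,Z)\lesssim\delta$ near $(x,a)$. Otherwise we could take $Z$ to be a Lipschitz graph, drop one coordinate, and add the two distances from the graph to $u$ and $w$.

It follows that $z(x)$ and $z'(a)$ have the same type, since the boundary of a separating set would be such a $Z$. We may assume that they are equal. It also follows that their coordinates are algebraically independent, and that $u(x),w(a)\ll\operatorname{dist}(z(x),Z)$ for all $Z$. Hence $u(x),w(a)\ll y_k$ in every Lipschitz chart at $z(x)$.

Suppose $u(x)\lesssim h\lesssim w(a)$ for some $h\in F=\mathbb R\langle z(x)\rangle$. Preparing $h$ in a Lipschitz chart gives $h(z)\lesssim h(z')+|z-z'|$ near $(x,a)$, so $u$ can be replaced by zero. The same holds with $u$ and $w$ exchanged.

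If neither reduction applies, $u(x)$ and $w(a)$ define the same cut in $F$ and are comparable with no element of $F$. We may then assume that they are equal, and adjoin them as a coordinate with center 0.

Finally, complete these coordinates to transcendence bases of $\mathbb R\langle x\rangle$ and $\mathbb R\langle a\rangle$. Extend one Lipschitz chart at $z(x)$, a coordinate at a time, on each side. Among the functions to be prepared include $u$, $w$ and the characteristic functions of the sets on which the above relations hold. ∎

Fix these charts. Let $k^*=k+1$ in case (iii), and $k^*=k$ otherwise. For a function $v$ of the first $k^*$ coordinates, write $v'=v(\eta')$ and $\Delta v=v-v'$. We use the following notation.

- $\mathcal A=\mathcal N\otimes_{\mathbb R}\mathcal N'$. Its elements are *finite* sums of products.
- $\mathcal L$ is the $\mathcal A$-span of all monomials in $(\eta,\eta')$.
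- $Y_j=\{\eta_i=\eta_i',\ i\le j\}$, and $I_j\subset\mathcal A$ is the ideal of functions vanishing on $Y_j$.
- $\mathcal N_j$ is the ring $\mathcal N$ formed with $\eta_1,\dots,\eta_j$ only.
- $\partial_i=\partial/\partial\eta_i$ and $\vartheta_i=\eta_i\partial_i$, and similarly $\vartheta_i'$.

Identities and estimates refer to a sufficiently small product of wedges. For $j\le k^*$, $Y_j$ meets every such product.

For $1\le j\le k^*$, one can substitute monomials in $\eta_1,\dots,\eta_j$ for the later coordinates so that finitely many given small monomials remain small. This follows from quantifier elimination for nontrivial divisible ordered groups. We call such a substitution a *section*.

**Lemma 5.** (i) Let $E$ range over a finite-dimensional subspace of $\mathcal L$. For all sufficiently small $h>0$, uniformly,

$$h|\vartheta_iE|\lesssim\sup_{|\tau|\le h}|E(\dots,e^\tau\eta_i,\dots)|.$$

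The same holds for $\vartheta_i'$.

(ii) On $Y_j$, each $E\in\mathcal L$ is an $\mathcal A$-combination of finitely many monomials occurring in its expansion on $Y_j$. If $|E|\lesssim\sum\nu_l$ on $Y_j$ for some monomials $\nu_l$, then each monomial of the expansion is, on $Y_j$, a rational weighted geometric mean of the $\nu_l$ times a monomial of $\mathcal A$.

(iii) Let $J_j$ be the ideal generated by the differences of monomials of $\mathcal A$ that agree on $Y_j$. Then $I_j=J_j+(\Delta v:v\in\mathcal N_j)=J_j+I_j^2$.

**Proof.** Fix bases $t,t'$ in which the given functions are monomials times convergent power series.

(i) By the ascending chain condition, all the $E$ satisfy one equation $\vartheta_i^{q+1}E=\sum_{l\le q}c_l\vartheta_i^lE$ with bounded coefficients. On intervals of length $h\to0$, its solutions are, relative to their size, uniformly close in $C^q$ to polynomials of degree at most $q$. Equivalence of norms gives the estimate.

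(ii) We may assume that $E$ is a sum of products of Nash germs in $t$ and in $t'$. Let $A$ be the restriction of $\mathbb R[t,t']$ to $Y_j$, a Noetherian semigroup ring. Suppose $J$ is maximal among the monomial ideals of $A$ for which some such $E$ has its expansion in $J$ but is not a combination of elements of $J$.

Choose a monomial $\mu\notin J$ with $(J:\mu)$ prime. This prime is generated by some of the variables. By maximality, $E\equiv\mu E_1$ modulo $J$. Setting those variables to zero in $E_1$ preserves the congruence. The expansion of $\mu E_1$ then lies in $J$ but has no monomial in $J$, so it vanishes. This is a contradiction.

For the second assertion, take a generic ray in logarithmic coordinates on $Y_j$ along which $t,t'\to0$. Distinct monomials have distinct orders on it. So every monomial of $E$ has order at least the least order of the $\nu_l$. By density this holds on all such rays, and Farkas' lemma applies.

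(iii) Let $I'=J_j+(\Delta v)$. Let $\mathcal P$ and $\mathcal P_j$ be the rings spanned by the monomials of $\mathcal N$ and $\mathcal N_j$. The latter rings are their henselizations, hence filtered unions of étale algebras [16]. So the diagonal ideal of $\mathcal N_j\otimes_{\mathcal P_j}\mathcal N_j$ is generated by idempotents.

It follows that $I'=J_j+I'^2$, and that $\mathcal A/I'$ is flat over the domain obtained by restricting $\mathcal P\otimes\mathcal P'$ to $Y_j$. A nonzero $h\in\mathcal N_j$ is algebraic over $\mathcal P_j$, so it divides a nonzero element of $\mathcal P_j$. Thus $h$ is not a zero divisor modulo $I'$.

Let $c=\phi(\eta)^t\psi(\eta')\in I_j$. Substitute in $\phi$ a section with arbitrary positive real coefficients. This gives vectors $v$ over $\mathcal N_j$ with $v'^t\psi=0$. Choose a maximal independent family $v^1,\dots,v^q$ of these vectors.

The minors of order $q+1$ of $(v^1,\dots,v^q,\phi)$ vanish on all these sections, hence identically. By Cramer's rule, $h\phi=\sum\lambda_lv^l$ with $0\ne h\in\mathcal N_j$ and $\lambda_l\in\mathcal N$. So $hc=\sum\lambda_l(\Delta v^l)^t\psi\in I'$, and $c\in I'$. ∎

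Put $(p_j,p_j')=(\eta_j,\eta_j')$ for $j\le k$, and $(p_{k+1},p_{k+1}')=(u,w)$. A *form of level $j$* is a real linear combination of the $p_j^\beta p_j'^{\,2-\beta}$, with $\beta\in\mathbb Q\cap[0,2]$. For $j\le k$ it is required to have a double zero at $p_j=p_j'$. Let $\mathcal M$ be the $\mathcal A$-module generated by $u$, $w$, and all $\Delta\eta_j$ and $\eta_j'I_j$ with $j\le k$.

**Lemma 6.** $K$ is an $\mathcal A$-combination of forms plus an element of $\mathcal M^2$.

**Proof.** Put $G_j=\sum_{i\le j}(\Delta\eta_i)^2$ for $j\le k$, and $G_{k+1}=G$. Say that $E\in\mathcal L$ has property $(H_j)$ if $|E|\lesssim G_j$ and

$$\partial_iE\in\mathcal Ap_l+\mathcal Ap_l'\quad\text{on }Y_{l-1}\tag{6}$$

whenever $i<l\le j$.

*$K$ has property $(H_{k+1})$.* On $Y_{l-1}$ put $r=p_l+p_l'$. Lemma 5(i) gives $|\partial_iK|\lesssim r$. If $l>k^*$, at most one of $p_l,p_l'$ is nonzero, and (6) follows from Lemma 5(ii).

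Let $l\le k^*$ and $m\ge l$. Write $x=\pi\eta$, $a=\pi'\eta'$ and $T=T_{a,r}$. Changing $\eta_i$ by $O(r)$ keeps $\delta(x,a)\lesssim r$. Changing $\eta_m'$ by a bounded factor moves $a$ by $\delta\lesssim\eta_l'$. Indeed, by a section both positions are within $O(\eta_l')$ of one point of the first chart, and Lemma 2 applies. With $T$ held fixed, (3) and Lemma 5(i) give

$$|T^{-1}\partial_ix|\lesssim1/r,\qquad|T^t\vartheta_m'\nabla f(a)|\lesssim r\eta_l'.$$

Hence $|\vartheta_m'\partial_iK|=|(\vartheta_m'\nabla f(a))^t\partial_ix|\lesssim\eta_l'$. So each monomial of $\partial_iK$ on $Y_{l-1}$ that involves some $\eta_m'$, $m\ge l$, is a multiple of $\eta_l'$.

Every other monomial depends on $\eta$ alone and is $\lesssim\eta_l+\eta_l'$. A section with $\eta_l'=\eta_l$ shows that it is a multiple of $\eta_l$. Lemma 5(ii) now gives (6).

*Descent.* Let $E$ have property $(H_j)$. Put $Y=Y_{j-1}$, $p=p_j$ and $p'=p_j'$. By Lemma 5(ii), on $Y$ the function $E$ is an $\mathcal A$-combination of the $p^\beta p'^{2-\beta}$. If $j=k+1$ these are forms.

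Let $j\le k$. Modulo multiples of forms, $E=bp'^2+b_1p'\Delta p$ on $Y$, with $b\in I_j=J_j+I_j^2$. On $Y$, each generator of $J_j$ is an $\mathcal A$-multiple of $(p/p')^\epsilon-1$ for some rational $0<\epsilon\le1$; this is seen by inserting geometric means. Moreover, $p'^2((p/p')^\epsilon-1)-\epsilon p'\Delta p$ is a form.

So, modulo multiples of forms and $(p'I_j)^2$, we have $E=b_2p'\Delta p$ on $Y$. The double zero of $E$ on $Y_j$ gives $b_2\in I_j$, so this term is in $\mathcal M^2$.

In both cases $E=E^0$ on $Y$, where $E^0$ has the asserted shape and is an $\mathcal A$-combination of the $p^\beta p'^{2-\beta}$. Also $|E^0|\lesssim G_j$. Here we use $|p'c|\lesssim G_j^{1/2}$ for $c\in I_j$. This follows from the mean value theorem when all the ratios $\eta_i/\eta_i'$, $i\le j$, lie in $[1/2,2]$, and is clear otherwise.

The function $E^0$ satisfies (6), because one of $\beta,2-\beta$ is at least 1 and $p,p'\ll\eta_i$ on $Y_{l-1}$. Hence, for $i<j$, $\partial_i(E-E^0)$ agrees on $Y$ with some $E_i\in\mathcal Ap+\mathcal Ap'$. For $j\le k$ it vanishes on $Y_j$, so $E_i\in\mathcal A\Delta p+p'I_j$. Thus $\Delta\eta_iE_i\in\mathcal M^2$ in all cases, and direct differentiation shows that it satisfies (6).

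The remainder $E^*=E-E^0-\sum_{i<j}\Delta\eta_iE_i$ vanishes to second order on $Y$, and $|E^*|\lesssim G_j$. If $j=1$ it is zero. Otherwise we claim that $|E^*|\lesssim G_{j-1}$.

This is clear outside a box $|\Delta\eta_i|\le c\eta_{j-1}'$, $i<j$, with $c$ a small constant. On a larger box $|E^*|\lesssim\eta_{j-1}'^2$. Two applications of Lemma 5(i) bound the second derivatives on the smaller box, and Taylor's formula proves the claim. So $E^*$ has property $(H_{j-1})$, and induction completes the proof. ∎

A function of two arguments is *$S$-factorable* if it is a finite sum of terms $U(\eta)^tV(\eta')$, with $U(\eta)$ in $S$ and $V(\eta')$ in the dual cone $S^+$. Products $\phi(\eta)\psi(\eta')$ of nonnegative functions are $S_2$-factorable. So are the squares $(\phi_1\psi_1+\phi_2\psi_2)^2$. Multiplication by a product of nonnegative functions preserves factorability.

Fix positive $\tilde y,\tilde y'$ whose coordinates are comparable with those of $y,y'$. Write $E\preceq E'$ if $E'-E$ is $S_2$-factorable near $(\tilde y,\tilde y')$. Call $E$ *dominated* if $-CG\preceq E\preceq CG$ for some real $C$, and *negligible* if this holds for every real $C>0$.

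A *bounded coefficient* is a finite sum of products of semialgebraic functions of $\eta$ and of $\eta'$ that are finite at $\tilde y,\tilde y'$. It is a *small coefficient* if each product has an infinitesimal factor.

**Lemma 7.** There is a function

$$K_0=\sum_{j\le k+1}\kappa_j(p_j,p_j')+\sum_{i<j\le k+1}\Delta\eta_i\,l_{ij},\tag{7}$$

independent of $(\tilde y,\tilde y')$, such that $K-K_0$ is negligible. Here $\kappa_j$ is a form of level $j$, $l_{ij}$ is a real multiple of $\Delta\eta_j$ for $j\le k$, and $l_{i,k+1}$ is a real combination of $u$ and $w$.

**Proof.** For a bounded coefficient $b$ and large $C$, both $C+b$ and $C-b$ are sums of products of nonnegative functions. If $b$ is small, this holds for every $C>0$. Both facts follow from $2(1-\phi\psi)=(1-\phi)(1+\psi)+(1+\phi)(1-\psi)$. Consequently bounded multiples of dominated functions are dominated, and small multiples are negligible.

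Call $\phi(\eta)+\psi(\eta')$ *additive*. For additive $A,B$ and real $\lambda>0$,

$$\pm2bAB\preceq C(\lambda A^2+\lambda^{-1}B^2),\tag{8}$$

since $2C(A^2+B^2)+4bAB=(C+b)(A+B)^2+(C-b)(A-B)^2$.

*Forms are dominated.* Take a form with a double zero and exponents in $\epsilon\mathbb Z$, where $1/\epsilon$ is an integer. Summation by parts gives

$$\sum_\beta c_\beta p^\beta p'^{2-\beta}=\frac1\epsilon\sum_{0<\gamma<2}\Big(\sum_\beta c_\beta(\beta-\gamma)_+\Big)p^{\gamma-\epsilon}p'^{2-\gamma-\epsilon}(p^\epsilon-p'^\epsilon)^2,\tag{9}$$

where $\gamma\in\epsilon\mathbb Z$. For $(p-p')^2$ all the inner sums are positive. This handles the levels $j\le k$. For level $k+1$, apply (9) to $\beta p^2+(2-\beta)p'^2-2p^\beta p'^{2-\beta}$.

*Monomial differences.* Fix $j\le k$ and put $s_i=\eta_i/\eta_i'$. We show that

$$T_\alpha=\eta_j\eta_j'(s^\alpha-2+s^{-\alpha})\succeq0$$

is dominated when $\alpha\in\mathbb Q^j$ and $\|\alpha\|_1\le1$. We use induction on the size of the support of $\alpha$. Write $\alpha=\bar\alpha+\gamma e_i$, where $i$ is the least index in the support. If $i=j$, then $T_\alpha$ is a form. Otherwise

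$$T_\alpha+T_{\bar\alpha-\gamma e_i}=2T_{\bar\alpha}+\eta_j\eta_j'(s^{\bar\alpha}+s^{-\bar\alpha})(s_i^\gamma-2+s_i^{-\gamma}).$$

With $\sigma=\sum\bar\alpha_l$, each $\eta_j\eta_j's^{\pm\bar\alpha}$ is a bounded multiple of $\eta_i\eta_i's_i^{\pm\sigma}$. So the last term is a bounded combination of forms of level $i$, and the induction step follows.

Let $v$ be a finite monomial in $\eta_1,\dots,\eta_j$. Factoring $v-v'$ by $v^{1/M}-v'^{1/M}$, with $M$ large, shows that $\eta_j\eta_j'(\Delta v)^2$ is a bounded multiple of some $T_\alpha$. So it is dominated, and it is negligible if $v$ is small.

*Nash differences.* Let $v\in\mathcal N_j$ have zero constant term. By the Artin–Mazur description [6], $v$ is a component of a solution of a polynomial system $v_l=P_l(t,v_1,\dots,v_q)$ having no constant terms and no terms linear in the $v_l$. Hence

$$\Delta v_l=\sum b_{li}\Delta t_i+\sum\epsilon_{lm}\Delta v_m,$$

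with bounded $b_{li}$ and small $\epsilon_{lm}$. Multiply by $\eta_j\eta_j'\Delta v_l$, sum over $l$, and absorb by (8). It follows that $\eta_j\eta_j'(\Delta v)^2$ is negligible.

*The module $\mathcal M$.* For $v$ of either kind, the additive function $Z=\Delta(\eta_jv)$ satisfies

$$\eta_j'\Delta v=Z-v\Delta\eta_j,\qquad Z^2=\eta_j\eta_j'(\Delta v)^2+(v+v')Z\Delta\eta_j-vv'(\Delta\eta_j)^2.$$

By (8), $Z^2$ is dominated, and it is negligible if $v$ is infinitesimal.

Up to sign, a generator of $J_j$ is $b\Delta v$, where $v$ is a finite monomial in $\eta_1,\dots,\eta_j$ and $b$ is a monomial of $\mathcal A$. If $v\ne1$ is not small, then $b$ is small.

By Lemma 5(iii), each element of $\mathcal M$ is therefore a real combination of the $\Delta\eta_j$, $u$ and $w$, plus terms $bZ$ with $Z$ additive. In each such term, either $b$ is small and $Z^2$ is dominated, or $b$ is bounded and $Z^2$ is negligible. By (8), such terms contribute only negligible functions to $\mathcal M^2$. Now apply Lemma 6, and replace the remaining coefficients from $\mathcal A$ by their constant terms. ∎

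## 4. PRIMAL REPRESENTATION THEOREMS

**Theorem 1.** Let $d$ be even. The epigraph of every convex polynomial of degree at most $d$, in any number of variables, is $S_d$-representable.

**Proof.** We may assume that $f$ is strictly convex. It suffices to show that $D$ is $S_d$-factorable on $\mathbb R^n\times\mathbb R^n$. Indeed, let $D(x,a)=U(x)^tV(a)$, with $U(x)\in S_d^N$ and $V(a)$ in the dual cone. Then $s\ge f(x)$ if and only if there are $U\in S_d^N$ and $\sigma\ge0$ with

$$s-f(a)-\nabla f(a)^t(x-a)=U^tV(a)+\sigma\qquad\text{for all }a.$$

Finitely many of these linear equations imply the rest.

By compactness it suffices to factor $D$ near each $(x,a)\in R^n\times R^n$. A finite cover by products can be refined to a grid, and the factorizations on its cells can be added. Take the charts of Lemma 4 and the function $K_0$ of Lemma 7.

*Limits.* For $j\le k^*$ and real $\zeta_i$ and $p,p'>0$, put

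$$\eta_i=y_i+\zeta_iy_j\ \ (i<j),\qquad\eta_j=py_j,\qquad\eta_j'=p'y_j,$$

and leave the other coordinates at $y,y'$. At these points $K-K_0\ll G$. Hence

$$\operatorname{st}(K/y_j^2)=Q_j(\zeta)+\sum_{i<j}\zeta_il_{ij}(p,p')+\kappa_j(p,p')\approx|\zeta|^2+G^j.\tag{10}$$

Here $Q_j$ is a quadratic form, $G^j=(p-p')^2$ for $j\le k$, and $G^{k+1}=p^2+p'^2$. If exactly one of $u,w$ is nonzero, (10) also holds for $j=k+1$, with its value in place of $y_j$ and with $(p,p')$ fixed at $(1,0)$ or $(0,1)$.

*Removal of the cross terms.* Each $Q_j$ is positive definite. So completing squares removes the middle terms of (10) by a substitution

$$\eta_i\mapsto\eta_i+\sum_{i<j\le k}c_{ij}\eta_j+c_iu,\qquad\eta_i'\mapsto\eta_i'+\sum_{i<j\le k}c_{ij}\eta_j'+c_i'w\qquad(i\le k).$$

This multiplies each coordinate by a unit with constant term 1. So it keeps functions prepared and preserves $K\approx G$. By the contraction principle in logarithmic coordinates, $(y,y')$ has a preimage $(\tilde y,\tilde y')$ with comparable coordinates.

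Apply Lemma 7 to the new parametrization. Its cross terms can be read off from (10), so they vanish. Thus, near $(\tilde y,\tilde y')$,

$$K=\sum_j\kappa_j+\text{negligible},\qquad\kappa_j\approx G^j.\tag{11}$$

*Identification of $\kappa_j$.* Let $j\le k^*$ and $\zeta=0$. Normalize $f$ at $\pi'(y')$ and at scale $y_j$, and take standard parts. By (3),

$$\kappa_j(p,p')=D_g(\bar x(p),\bar a(p'))$$

for some $g\in\mathcal G$ and some curves $\bar x,\bar a$. The curves are semialgebraic, since standard parts of maps semialgebraic over $R$ are semialgebraic [13].

As $p,p'\to0$ the curves stay bounded, and they have a common limit $o$, because $\kappa_j\to0$. Apply Lemma 3(i) to $D_g(o+\cdot,o)$. Since $D_g(\bar x(p),o)=O(p^2)$, the vector $\Lambda_s^{-1}(\bar x(\sqrt s)-o)$ is bounded, so it has a limit $\xi$ as $s\to0$. Define $\xi'$ similarly from $\bar a$. The homogeneity of $\kappa_j$ gives

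$$\kappa_j(\sqrt s,1)=D_h(\Lambda_s\xi,\xi')=h(\xi)s-\sum_i\xi_i\partial_ih(\xi')s^{\beta_i}+D_h(0,\xi').\tag{12}$$

Here $\xi,\xi'\ne0$ by (11), and $\xi=\xi'$ if $j\le k$.

*Conclusion.* For small $\epsilon>0$, the form $\kappa_j-\epsilon G^j$ is nonnegative. By (12) it equals $\sum c_\beta(p^2)^\beta(p'^2)^{1-\beta}$, where $\beta$ runs over the exponents defining $S_d$. So it is $S_d$-factorable, with $U=((p^2)^\beta)_\beta$ and $V=(c_\beta(p'^2)^{1-\beta})_\beta$. If exactly one of $u,w$ is nonzero, $\kappa_{k+1}$ is simply a positive multiple of its square. Finally,

$$K=\sum_j(\kappa_j-\epsilon G^j)+(\epsilon G+\text{negligible}).\tag{13}$$

The last term is $S_2$-factorable. It is therefore $S_d$-factorable, because $S_2$ is a projection of $S_d$. ∎

**Theorem 2.** Let $f$ be a convex polynomial on $\mathbb R^n$. If $\deg f\le14$ or $n\le2$, then the epigraph of $f$ is $S_2$-representable.

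**Proof.** By (13), it suffices to show that $\kappa_j-\epsilon G^j$ is $S_2$-factorable for $j\le k^*$ and small $\epsilon$.

Let $j\le k$. By (12) and Euler's identity, the inner sums in (9) for $\kappa_j$ are $2\Gamma_{\gamma/2}(\xi)$. They are positive by (5), and they remain positive after subtracting $\epsilon G^j$.

Let $j=k+1$. We use the duality between sums of binomial squares and log-convex sequences (compare [3, 9]). Choose $M\ge3$ with all $M\beta_i$ integral. Let $\Sigma$ be the cone generated by the functions $s^{l/M}(a-bs^{1/M})^2$, where $0\le l\le M-2$ and $a,b\in\mathbb R$. Its dual consists of the nonnegative log-convex sequences $\phi(\beta)$, for $\beta\in\frac1M\mathbb Z\cap[0,1]$.

It is enough to show that (12) pairs positively with every such $\phi\ne0$. For then (12) is interior to $\Sigma$, and we may subtract $\epsilon(1+s)$.

If $\phi$ has a zero entry, all its interior entries vanish, and the pairing is $h(\xi)\phi(1)+D_h(0,\xi')\phi(0)>0$.

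Otherwise, up to a positive factor, $\phi(\beta)=\lambda^\beta e^{-\psi(\beta)}$. Here $\psi$ is concave and vanishes at 0 and 1, so it is a nonnegative combination of the functions $\min(\beta,\tau)-\tau\beta$. Put $\xi^t=(e^{-t\psi(\beta_i)}\xi_i)_i$. The pairing equals

$$\lambda\big(h(\xi)-h(\xi^1)\big)+D_h(\Lambda_\lambda\xi^1,\xi').$$

If $\psi\ne0$, then (5) shows that $h(\xi^t)$ is strictly decreasing in $t$, so the pairing is positive. If $\psi=0$, it equals $\kappa_{k+1}(\sqrt\lambda,1)>0$. ∎

## 5. DUAL CHARACTERIZATION

**Theorem 3.** Let (P) be feasible, with degrees at most an even number $d$. Let $S=S_2$ if $d\le14$, and $S=S_d$ otherwise. There are $A,b,c$, a linear map $L$ and a face $F$ of a finite power of $S$, such that for every feasible $x^*$ the following are equivalent:

(i) $x^*$ is optimal for (P);

(ii) $x^*=Lv$ for an optimal solution $v$ of $\min\{c^tv:Av=b,\ v\in F\}$;

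(iii) the system $c-A^t\lambda\in F^+$, $b^t\lambda=f^0(x^*)$ is consistent.

**Proof.** By Theorems 1 and 2, the set $\{(x,s):x\text{ feasible},\ s\ge f^0(x)\}$ is the image of some $\{v\in S^N:Av=b\}$ under a map $v\mapsto(Lv,c^tv)$. This gives the equivalence of (i) and (ii).

As in [8], let $F$ be the smallest face of $S^N$ containing this affine section. The section meets the relative interior of $F$. So there is no duality gap, and a finite dual value is attained. This gives the equivalence with (iii). ∎

**Remark.** The data in Theorem 3 involve no parameter and do not depend on $x^*$. For $d\le14$, $F$ is a product of second-order cones, rays and zero cones.

## 6. A COUNTEREXAMPLE

We first show that (5) can fail in high degree. For a polynomial $\phi(z,y,x)$ put

$$\mathcal E\phi=z\phi_z+4y\phi_y+4x\phi_x.$$

**Lemma 8.** There are integers $\nu,W\ge4$ and a convex polynomial $f$, positive away from the origin, such that $f(tz,t^4y,t^{2\nu}x)=t^Wf(z,y,x)$ and $\mathcal Ef(\xi)<0$ at some point $\xi$.

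**Proof.** Let $\nu$ be a large multiple of 4, and give $z,y,x$ the weights $1,4,2\nu$.

*A corner tangent to the dilations.* Let $\lambda,\mu$ be the roots of $T^2-2z^2T+y$. They lie in the closed unit disc exactly on the convex set $B'=\{2z^2-1\le y\le1\}$. Put

$$\Xi_\nu=(E,H)=\Big(y^{\nu/2},\ \frac1{\nu+1}\sum_{i=0}^\nu\lambda^i\mu^{\nu-i}\Big).$$

Both components are polynomials of weight $2\nu$. On $B'$ we have $0\le E\le1$ and $|H|\le1$.

Use the affine coordinates $\alpha=\nu(1-y)/2$ and $\beta=\nu^2(y-4z+3)$. On $B'$ they satisfy $\beta\ge\alpha^2/2$. Writing $\lambda,\mu=\sqrt y\,e^{\pm i\varphi}$, we have

$$\cos\varphi=\frac{z^2}{\sqrt y},\qquad H=E\,\frac{\sin(\nu+1)\varphi}{(\nu+1)\sin\varphi}.$$

Hence, locally uniformly for $(\alpha,\beta)\in\mathbb C^2$,

$$\Xi_\nu\to\Xi_\infty=e^{-\alpha}\big(1,\ \sin\sqrt Y/\sqrt Y\big),\qquad Y=\beta-\tfrac32\alpha^2.$$

The limit is a local diffeomorphism at 0, with value $\mathbf 1=(1,1)$.

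Conversely, if $\Xi_\nu\to\mathbf 1$ along a sequence of points of $B'$ with $z\ge0$, then $(\alpha,\beta)\to0$. Indeed, $y\to-1$ would force $H\to0$, so $\alpha\to0$. For real $\varphi\in[0,\pi/2]$, the condition $H/E\to1$ forces $\nu\varphi\to0$. For imaginary $\varphi$, we have $\nu|\varphi|\le\nu|\log y|/2\to0$. In both cases $\beta\to0$.

Let $\Omega$ be the compact set of limit points of the sets $\pm\Xi_\nu(B')$. Near $\mathbf 1$ define

$$\Theta_0=(\beta-\beta^2-\alpha^2/4)\circ\Xi_\infty^{-1},$$

and patch it with the constant 1 to a smooth function that is positive on $\Omega\setminus\{\mathbf 1\}$. Its value and its radial derivative vanish at $\mathbf 1$.

Choose a polynomial $\Theta$, close to $\Theta_0$ in $C^2$, with $\Theta(\mathbf 1)=0$ and $a:=\Theta_E(\mathbf 1)+\Theta_H(\mathbf 1)>0$. We can arrange that, for a small neighborhood $V$ of $\mathbf 1$, some $\theta>0$ and all large $\nu$:

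- $\Theta>3\theta$ on $\pm\Xi_\nu(B')\setminus V$;
- at points of $B'$ with $z\ge0$ and $\Xi_\nu\in V$, the coordinates $(\alpha,\beta)$ are small, and the Hessian of $\Theta\circ\Xi_\nu$ in these coordinates is at most $-I/4$.

*A convex body.* For even $m\ge\deg\Theta$, $m>0$, define the polynomial and the number

$$F=x^m\big(1-\epsilon\,\Theta(E/x,H/x)\big),\qquad x_0=(1+2\epsilon\theta)^{1/m}.$$

Fix $\epsilon>0$ small, independently of $\nu$. On $B'\times[-x_0,x_0]$, the inequality $|F|\ge1$ forces $x=1+O(\epsilon)$ and $\Xi_\nu\in V$. There the surface $F=1$ is a graph

$$x=1+\frac\epsilon m\Theta(\Xi_\nu)+O(\epsilon^2).$$

The error is a function of $\Xi_\nu$ alone and is $O(\epsilon^2)$ in $C^2$. So this graph has negative definite Hessian, and $F<1$ below it.

At $(1,1,1)$ we have $F=1$ and

$$\mathcal EF=-2\nu\epsilon a+4(m+\epsilon a).$$

Fix $\nu$ so large that this is negative. Choose a nearby point $\xi$ on the graph, over the interior of $B'$, with $\mathcal EF(\xi)<0$. Choose $y_0<1$ larger than its $y$-coordinate. The following functions are homogeneous of weight one:

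$$\rho_1=\max(|\lambda|,|\mu|)^{1/2},\quad\rho_2=|y/y_0|^{1/4},\quad\rho_3=|x/x_0|^{1/2\nu},\quad\rho_4=|F|^{1/2\nu m}.$$

Consider the compact set $B=\{\max\rho_l\le1\}$. At points of $B$ where $\rho_1=1$, we have $z\ne0$ and the roots are $1$ and $y$. There the level curve of $\rho_1$ in the $(z,y)$-plane is positively curved. At points of $B$ where $\rho_4=1$, we have $z\ne0$ and the level surface is positively curved. At $\xi$, only $\rho_4$ equals 1.

*Passage to a polynomial.* Replace $\rho_1$ and $\rho_4$ by

$$|z(\lambda^M+\mu^M)|^{1/(2M+1)}\qquad\text{and}\qquad|zF^M|^{1/(2\nu mM+1)}.$$

As $M\to\infty$, these converge in $C^2$ near the two sets just described. On $B$ they are at most $\rho_1+o(1)$ and $\rho_4+o(1)$, uniformly.

Fix a large $M$, and raise the four functions to a large, sufficiently divisible power $W_1$. We obtain nonnegative polynomials $P_1,\dots,P_4$ of weight $W_1$. Each is convex near every nonzero point at which it is the largest, because a high power of a function with positively curved level sets is locally convex. At $\xi$, $P_4$ is strictly the largest, and $\mathcal EP_4(\xi)<0$. Also, $P_2$ and $P_3$ are convex, while $P_1$ and $P_4$ are divisible by $z^{8\nu+2}$.

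Put

$$P_0=\big((z^8+y^2)^\nu+(z^{4\nu}+x^2)^2\big)^{W_1/8\nu}.$$

On compact sets avoiding the origin, $\nabla^2P_0\ge cz^{8\nu}I$ with $c>0$. Hence $\nabla^2P_l\ge-C\nabla^2P_0$ there. For small $\epsilon_1>0$ let

$$f=\sum_{l=1}^4(P_l+\epsilon_1P_0)^N.$$

On the compact set $\max_l(P_l+\epsilon_1P_0)=1$, there is $\sigma<1$ such that $\nabla^2P_l\ge0$ wherever $P_l+\epsilon_1P_0\ge\sigma$. On this set, therefore,

$$\nabla^2f\ge N(\epsilon_1-4C\sigma^{N-1})\nabla^2P_0.$$

For large $N$, homogeneity shows that $f$ is convex. As $N\to\infty$, the direction of $\nabla f(\xi)$ tends to that of $\nabla(P_4+\epsilon_1P_0)(\xi)$. So $\mathcal Ef(\xi)<0$ for large $N$. ∎

**Theorem 4.** Let $f$ be as in Lemma 8. Then

$$\mathcal C=\{(v,s)\in\mathbb R^3\times\mathbb R:\ f(v)+s^2\le s\}$$

is a compact strictly convex body with nonsingular boundary. Neither $\mathcal C$ nor the epigraph of $f$ is representable by closed convex semialgebraic cones of dimension at most four. In particular, neither is $S_2$-representable.

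**Proof.** The first assertion is clear. A representation of the epigraph gives one of $\mathcal C$ with one more copy of $S_2$. So suppose that $\mathcal C$ is representable.

Pass to the smallest face of the product that contains the affine section. Conic duality then expresses each tangent functional of $\mathcal C$ as a sum of pairings of a point of a factor with a point of its dual [11]. All the choices can be made semialgebraic.

Let $\xi_t$ be the image of $\xi$ under the dilation of Lemma 8. For small $t>0$ let $(\xi_t,s_t)$ be the boundary point of $\mathcal C$ with $s_t=O(t^W)$. The tangent functional at $(\xi_{t'},s_{t'})$, evaluated at $(\xi_t,s_t)$, is

$$D_f(\xi_t,\xi_{t'})+(s_t-s_{t'})^2=\sum_lk_l(t,t').$$

Each $k_l$ is nonnegative, semialgebraic, and of rank at most four.

Being bounded and semialgebraic, $\epsilon^{-W}k_l(\epsilon t,\epsilon t')$ has a limit $\kappa_l(t,t')$ as $\epsilon\to0$. The limit is nonnegative, semialgebraic, homogeneous of degree $W$, and of rank at most four. So the dilates of $\phi_l(t)=\kappa_l(t,1)$ span a space of dimension at most four.

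The nonsmooth points of this space form a finite, dilation-invariant subset of $(0,\infty)$, which must be empty. Hence $\phi_l$ solves an Euler differential equation of order at most four. Being semialgebraic, it is a sum $\sum c_\beta t^\beta$ of at most four powers. Moreover,

$$\sum_l\phi_l(t)=D_f(\xi_t,\xi)=f(\xi)t^W-xf_x\,t^{2\nu}-yf_y\,t^4-zf_z\,t+\text{const},\tag{14}$$

where the coefficients are evaluated at $\xi=(z,y,x)$.

Each $\phi_l$ is nonnegative and vanishes at $t=1$, so $\sum c_\beta=\sum\beta c_\beta=0$. If $\phi_l\ne0$, its extreme coefficients are positive. Having at most four terms, it then has exactly two sign changes.

Subtract from the concave function $\min(\beta,4)$ the affine function that agrees with it at these two sign changes. The difference has the sign opposite to $c_\beta$, or vanishes. Hence $\sum c_\beta\min(\beta,4)\le0$ for each $l$. Summing over $l$ and using (14), we obtain

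$$4f(\xi)-\mathcal Ef(\xi)\le0,$$

which contradicts Lemma 8. ∎

By Theorem 2, three is the least number of variables for such a polynomial, and its degree must be at least 16.

## REFERENCES

[1] Ahmadi, A.A., Chaudhry, A. and Zhang, J., "Higher-order Newton methods with polynomial work per iteration", *Adv. Math.* 452 (2024).

[2] Ahmadi, A.A. and Parrilo, P.A., "A convex polynomial that is not sos-convex", *Math. Programming* 135 (2012).

[3] Averkov, G., "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization", *SIAM J. Appl. Algebra Geom.* 3 (2019).

[4] Ben-Tal, A. and Charnes, A., "Primal and dual optimality criteria in convex programming", Technical Report No. 66 (1975).

[5] Ben-Tal, A. and Nemirovski, A., *Lectures on Modern Convex Optimization*, SIAM (2001).

[6] Bochnak, J., Coste, M. and Roy, M.-F., *Real Algebraic Geometry*, Springer (1998).

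[7] Bodirsky, M., Kummer, M. and Thom, A., "Spectrahedral shadows and completely positive maps on real closed fields", *J. Eur. Math. Soc.*

[8] Borwein, J.M. and Wolkowicz, H., "Regularizing the abstract convex program", *J. Math. Anal. Appl.* 83 (1981).

[9] Chandrasekaran, V. and Shah, P., "Relative entropy relaxations for signomial optimization", *SIAM J. Optim.* 26 (2016).

[10] Fawzi, H., "On representing the positive semidefinite cone using the second-order cone", *Math. Programming* 175 (2019).

[11] Gouveia, J., Parrilo, P.A. and Thomas, R.R., "Lifts of convex sets and cone factorizations", *Math. Oper. Res.* 38 (2013).

[12] Helton, J.W. and Nie, J., "Semidefinite representation of convex sets", *Math. Programming* 122 (2010).

[13] Marker, D. and Steinhorn, C., "Definable types in o-minimal theories", *J. Symbolic Logic* 59 (1994).

[14] Parusiński, A. and Rond, G., "The Abhyankar–Jung theorem", *J. Algebra* 365 (2012).

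[15] Pawłucki, W., "Lipschitz cell decomposition in o-minimal structures I", *Illinois J. Math.* 52 (2008).

[16] Raynaud, M., *Anneaux locaux henséliens*, Lecture Notes in Math. 169, Springer (1970).

[17] Rockafellar, R.T., "Some convex programs whose duals are linearly constrained", in *Nonlinear Programming*, Academic Press (1970).

[18] Scheiderer, C., "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.* 2 (2018).

[19] Scheiderer, C., "Second-order cone representation for convex subsets of the plane", arXiv:2004.04196.

[20] Scheiderer, C., "Smooth hyperbolicity cones are second-order cone representable", arXiv:2509.17121.

[21] Schulz, H., "Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms", *Indiana Univ. Math. J.* 40 (1991).
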